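# Exact Consequence Is Decidable for Unambiguous Lockstep Predicates on Forests, but Forward and Backward Consequence Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function specification serves both verification and true bug-finding, its post-condition can be replaced only by an equivalent one. Equivalence is the conjunction of two entailments, one for each kind of reasoning. We show that it can be strictly easier to decide than either.

We study *lockstep* predicates. They traverse several linked structures at once, one level per unfolding, and compare addresses and data using $=$ and $<$. They return scalars, and sequences that are neither copied nor tested. We prove that equivalence of unambiguous lockstep predicates on forest-shaped heaps is decidable, whereas entailment is undecidable, already for deterministic and strictly exact predicates. As an application, we decide equivalence of non-allocating lockstep functions that update null-terminated forests in place. Our procedure searches for an inductive system of tensor identities and terminates by Draisma's Noetherianity theorem for polynomial functors. We give no complexity bound.

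## 1 Introduction

Compositional symbolic execution (CSE) analyses a function once and uses its specification at every call. Over-approximate (OX) verification takes specifications from separation logic (SL) [20], and under-approximate (UX) bug-finding takes them from incorrectness separation logic (ISL) [18]. Lööw et al. [14] showed that one engine supports both. They also made *interoperability* a goal: their engine accepts any valid specification, wherever it was proved.

Specifications from different sources rarely use the same predicates, so an engine must also convert between predicate definitions. An OX post-condition may be weakened, and a UX post-condition may be strengthened. The post-condition of an *exact* specification [16], which is valid in both senses, may only be replaced by an equivalent one. Which of these conversions can be checked automatically?

Entailment between inductive predicates is undecidable in general [3]. It is decidable in the fragment of Iosif et al. [12, 17], where an unfolding allocates one cell at one root. That fragment cannot say that two trees are mirror images, and it lacks the sequence-valued parameters that Lööw et al. use to make predicates suitable for UX reasoning. Moreover, the procedures that we know of treat an equivalence as two entailments, so they stop where entailment becomes undecidable.

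In this paper, we decide equivalence beyond that point. Our contributions are:

1. *decidability of exact consequence* for unambiguous lockstep predicates on forest-shaped heaps (Thm. 2), with any number of roots, ordered data, scalar out-parameters and copyless sequence out-parameters;
2. *undecidability of forward and backward consequence* in the same fragment, even for deterministic, strictly exact predicates with at most two roots (Thm. 10);
3. *a zeroness test for weighted lockstep grammars on tuples of trees* (Thm. 3), which rests on Draisma's theorem [7];
4. *decidability of equivalence of lockstep functions* on null-terminated forests, with in-place update but without allocation (Thm. 12).

The lockstep condition excludes traversals such as list merging, where one pointer waits while another advances. We do not settle that case.

## 2 Overview: Exact Consequence

For unambiguous lockstep predicates $P$ and $Q$ on forests, our results are as follows.

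| Mode | Condition for replacing post-condition $P$ by $Q$ | Status |
|---|---|---|
| OX | $P\models Q$ | undecidable |
| UX | $Q\models P$ | undecidable |
| Exact | $P\equiv Q$ | decidable |

**Example.** Consider binary trees with Boolean labels. The predicate $\mathsf{diff}(x,y;\beta)$ returns the parity of the number of positions at which two trees differ, where an absent node counts as false. Its main clause is

$$x\mapsto(l,r,a)\star y\mapsto(l',r',a')\star\mathsf{diff}(l,l';\beta_1)\star\mathsf{diff}(r,r';\beta_2)\star\beta=a\oplus a'\oplus\beta_1\oplus\beta_2,$$

with $\oplus$ abbreviating a case split. Let $\mathsf{diff}'$ compare $x$ with the mirror image of $y$, by recursing on $(l,r')$ and $(r,l')$. The predicates are equivalent, since both return the parity of the number of true labels. However, their recursive calls concern different parts of the heap, so the calls cannot be matched with each other.

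**Core Procedure.** Write $D,D'\in\{1,-1\}$ for the two results. Unfolding the goal $D(x,y)=D'(x,y)$ gives

$$D(l,l')\,D(r,r')=D'(l,r')\,D'(r,l').$$

Together with the goal, this says that the matrix $D$ has rank at most one, which is the reason why the pairing does not matter. Further unfoldings give identities in eight, sixteen and more trees. Our procedure collects such identities until the new ones follow from the old ones. Hilbert's basis theorem does not ensure termination, because the number of variables grows. However, each tree occurs exactly once in each product, reflecting the separating conjunction. This is the property needed for Draisma's theorem (§4).

**Full Procedure.** We remove the remaining features in three steps (§5). Sequences become weights. Comparisons between data are expanded in a fixed linear basis. Finally, each basis element is written on the input tree, over a finite alphabet, in a way that does not depend on how a predicate pairs up subtrees.

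## 3 Assertion Language

**Values and Heaps.** A system of predicates comes with a finite set $\mathsf{Const}$ of non-numeric constants, including $\mathsf{null}$ and the Booleans. A *scalar* is an element of $\mathbb N\uplus\mathsf{Const}$, and a *sequence* is a finite list of scalars. A heap is a finite partial map from $\mathbb N$ to records. All records have the same scalar fields, some of which are designated as *owning*. The other fields may hold data, parent pointers or cross pointers.

A *guard* is a quantifier-free formula over scalar variables and constants, using $=$ and $<$. The atom $u<v$ is false unless both sides are numbers.

**Predicates.** As in [14], we separate in-parameters from out-parameters. A predicate $p(\vec x,\vec y;\vec u,\vec z)$ has at least one *root* $\vec x$, further scalar ins $\vec y$, scalar outs $\vec u$ and sequence outs $\vec z$.

**Definition 1 (Lockstep System).** A lockstep system defines finitely many predicates by finitely many clauses

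$$p(\vec x,\vec y;\vec u,\vec z)\;\Leftarrow\;\mathop{\bigstar}_{i\in I}x_i\mapsto\vec v_i\;\star\;q_1(\cdots)\star\dots\star q_n(\cdots)\;\star\;\pi\;\star\;\vec u=\vec s\;\star\;\vec z=\vec E.$$

The fields $\vec v_i$ and the outs of the calls are distinct, fresh, existentially quantified variables. We require the following.

- **(L1)** The root arguments of the calls are pairwise distinct owning fields among the $\vec v_i$.
- **(L2)** Each scalar in-argument of $q_j$ is a constant, an in of $p$ (possibly a root), a field, or a scalar out of an earlier call. The guard $\pi$ and the terms $\vec s$ use these scalars and the scalar outs of all the calls.
- **(L3)** Each expression in $\vec E$ is a possibly empty concatenation of such scalars and of sequence outs of the calls. Each sequence out of a call occurs at most once in $\vec E$.

For example, the list predicate of [14] has the clauses

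$$\begin{aligned}
\mathsf{list}(x;xs,vs)&\Leftarrow x=\mathsf{null}\star xs=[\,]\star vs=[\,]\\
\mathsf{list}(x;xs,vs)&\Leftarrow x\mapsto(n,v)\star\mathsf{list}(n;xs',vs')\star xs=[x]\cdot xs'\star vs=[v]\cdot vs'.
\end{aligned}$$

Other examples are acyclic list segments, doubly-linked lists, search trees with their in-order contents, trees with linked leaves, and equal or mirrored trees.

**Unambiguity.** Predicates have their least-fixed-point meaning. A *derivation* is a finite tree of instantiated clauses with true pure parts and pairwise disjoint cells, and its heap consists of these cells. A predicate is *unambiguous* if each choice of ins and heap has at most one derivation, whatever the outs.

A system is *deterministic* if the clauses of each predicate are the accepting paths of a decision tree whose steps consume a root, make a call, or test a guard on known values. Given the ins and a heap, such a tree has one execution, so deterministic predicates are unambiguous. A predicate is *strictly exact* if its parameters determine its heap. This is the condition for UX folding in [14].

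**Forest States.** A state consists of values for the ins and a heap. Its *owning references* are the roots and the owning fields of its cells. It is a *forest state* if the address of each cell is held by exactly one owning reference, and each cell is reachable from a root through owning references. Dangling references are allowed, and non-owning fields are unrestricted.

A system is *closed* if, in every clause, the guard forces each unconsumed root and each owning field not passed as a root to be $\mathsf{null}$. In a derivation of a closed system, the non-null owning references correspond bijectively to the cells. All its models are therefore forest states.

Two predicates with the same parameters *agree* on a state if they hold there for the same outs.

**Theorem 2 (Exact Consequence).** *Given unambiguous predicates $P$ and $Q$ of a lockstep system, with the same parameters, it is decidable whether they agree on all forest states. In particular, logical equivalence is decidable when all models of $P$ and $Q$ are forest states, as in closed systems.*

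Unambiguity is an assumption on the input, which the procedure does not check.

## 4 Deciding Equivalence: Core Procedure

### 4.1 Weighted Lockstep Grammars

Fix a finite ranked alphabet. A *weighted lockstep grammar* has finitely many nonterminals $p$, each with an arity $k_p\geq1$, a unary start symbol $Z$, and finitely many rules

$$p\big(f_1(\vec x_1),\dots,f_{k_p}(\vec x_{k_p})\big)\xrightarrow{\,w\,}q_1(\vec y_1)\cdots q_n(\vec y_n).$$

Here $w\in\mathbb Q$, the variables on the left are distinct, and the right-hand side uses each of them exactly once. The weight $w(\delta)$ of a derivation tree $\delta$ is the product of the weights of its rule applications. The value $[\![p]\!](\vec t\,)$ is the sum of the weights of the finitely many derivations of $p(\vec t\,)$. A one-node tree has height 1.

**Theorem 3 (Zeroness).** *From a weighted lockstep grammar one can compute $j$ such that $[\![Z]\!]$ vanishes on all trees if it vanishes on those of height at most $j$. In particular, it is decidable whether $[\![Z]\!]=0$.*

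### 4.2 Multilinear Identities

A *form* in $x_1,\dots,x_N$ is a rational linear combination of products of atoms $p(\vec x)$, where every product contains each $x_i$ exactly once. A form with $N=0$ is a rational number.

An *interpretation* is a finite, possibly empty set $T$ with a function $T^{k_p}\to\mathbb C$ for each nonterminal. It *satisfies* a form if the form vanishes on $T^N$. For sets of forms, $E\models E'$ means that every interpretation satisfying $E$ satisfies $E'$.

**Lemma 4 (Consequence).** *The relation $E\models E'$ is decidable for finite $E$ and $E'$.*

*Proof.* Take $e\in E'$ with $N$ variables. Suppose an interpretation satisfies $E$ and has $e(t_1,\dots,t_N)\neq0$. Pulling its functions back along $i\mapsto t_i$ gives an interpretation on $\{1,\dots,N\}$ that satisfies $E$ and has $e(1,\dots,N)\neq0$. So it suffices to consider this domain. With the function values as unknowns, we obtain finitely many polynomial equations and one disequation, all with rational coefficients. Their solvability over $\mathbb C$ is decidable. ∎

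For a finite-dimensional complex vector space $V$, put $\mathcal P(V)=\bigoplus_pV^{\otimes k_p}$. A *closed subset* $X$ of $\mathcal P$ assigns to each $V$ a Zariski-closed set $X(V)\subseteq\mathcal P(V)$, such that $\mathcal P(\varphi)X(V)\subseteq X(V')$ for every linear map $\varphi:V\to V'$. We use the following instance of the main theorem of [7].

**Theorem (Draisma).** *Every descending chain of closed subsets of $\mathcal P$ is eventually constant, simultaneously for all $V$.*

**Lemma 5 (Stabilisation).** *For every chain $E_0\subseteq E_1\subseteq\cdots$ of sets of forms, there is $j$ with $E_j\models E_{j+1}$.*

*Proof.* Read the products in a form $e$ as tensor products, with their factors permuted into the order $x_1,\dots,x_N$. Since each variable occurs exactly once, this defines a polynomial map $e_V:\mathcal P(V)\to V^{\otimes N}$ with

$$e_{V'}\circ\mathcal P(\varphi)=\varphi^{\otimes N}\circ e_V.$$

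Hence the common zeros of $E_i$ form a closed subset $X_i$ of $\mathcal P$. By Draisma's theorem, $X_j=X_{j+1}$ for some $j$. The interpretations on $T$ that satisfy $E_i$ are exactly the points of $X_i(\mathbb C^T)$. ∎

### 4.3 The Procedure

*Proof of Thm. 3.* Given a form $e$ and symbols $f_1,\dots,f_N$, substitute $f_i(\vec x_i)$ for $x_i$, using fresh variables. Replace every atom by the weighted sum of the right-hand sides of its matching rules. The result is again a form. Let $\partial E$ be the set of all forms obtained in this way from members of $E$.

Let $T_h$ be the interpretation given by the functions $[\![p]\!]$ on trees of height at most $h$, so that $T_0$ has empty domain. By the definition of $[\![p]\!]$,

$$T_{h+1}\text{ satisfies }E\iff T_h\text{ satisfies }\partial E.\tag{1}$$

Put $E_0=\{Z(x)\}$ and $E_{i+1}=E_i\cup\partial E_i$. These sets are finite. By Lems. 4 and 5, we can find $j$ with $E_j\models E_{j+1}$.

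Suppose that $[\![Z]\!]$ vanishes up to height $j$. By (1), $T_0$ satisfies $\partial^iE_0$ for all $i\leq j$, and so satisfies $E_j$. If $T_h$ satisfies $E_j$, then it satisfies $E_{j+1}\supseteq\partial E_j$, and so $T_{h+1}$ satisfies $E_j$ by (1). Thus every $T_h$ satisfies $Z(x)$. ∎

## 5 Deciding Equivalence: Full Procedure

We reduce Thm. 2 to Thm. 3. The four lemmas of this section are proved in Apps. A–C. For a condition $\phi$, we write $[\phi]$ for 1 if $\phi$ holds and 0 otherwise.

### 5.1 Skeletons and Constraint Graphs

**Skeletons.** We extend a forest state with one extra value $c$, the *probe*, and view it as a tree. The top node has the ins and $c$ as its fields, and one child for each root. Each cell is a node with one child for each owning field. An owning reference that does not address a cell has a leaf $\bot$ as its child. The height of a state is the height of this tree.

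The *skeleton* $t$ keeps the constants of this tree and forgets its numbers. The fields that held numbers are its *ports*. They are ordered by $\prec$, the pre-order of their nodes refined by field position.

A port that is an owning reference is an *address port* if its child is a cell, and *dangling* otherwise. An assignment $d$ of numbers to ports is *admissible* if each address port differs in value from all other address ports and from all dangling ports. Forest states with a probe correspond exactly to skeletons with admissible assignments.

**Constraint Graphs.** We attach to each derivation $\delta$ of a grammar on $t$ a multigraph on the ports. Its edges are constraints $d_u<d_v$ or $d_u\leq d_v$, and $\chi_\delta(d)$ is the indicator of their conjunction.

Every port is *located* at the rule application that reads its node. Every edge is also located at an application, with boundedly many at each. Ports and edges can therefore be named by a node of $\delta$ and a bounded index. A relation on them is *definable* if it is expressed by a monadic second-order (MSO) formula on $\delta$. All bounds and formulas below are computable from the system and independent of $\delta$.

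A subderivation $\Delta$ consists of an application and all its descendants. It divides the ports and edges into two *sides*: those located in $\Delta$, and the rest. A pair *crosses* $\Delta$ if its members lie on different sides. Let $k$ be the largest arity of the grammar. The ports in $\Delta$ belong to at most $k$ complete subtrees, so they form at most $k$ intervals of $\prec$.

**Lemma 6 (Out-parameters).** *Under the assumptions of Thm. 2, one can compute a weighted lockstep grammar on skeletons, definable constraint graphs for its derivations, and a number $\rho$, such that:*

1. *for every $h$, the predicates $P$ and $Q$ agree on all forest states of height at most $h$ if and only if, for every skeleton $t$ of height at most $h$, the function*
$$F_t=\sum_{\delta\text{ derives }Z(t)}w(\delta)\,\chi_\delta$$
*vanishes on admissible assignments;*
2. *every subderivation has a set $S$ of at most $\rho$ ports such that each port not in $S$ is on the same side as all its incident edges.*

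### 5.2 Ordered Data

A *monomial* on $t$ is a product with one factor for each port $y$. The factor is $1$, $[d_y=d_x]$ or $[d_y>d_x]$, where $x\prec y$ and the factor of $x$ is not an equality. We call $x$ the *target* of $y$, and the choice among the three factors its *kind*.

The equality factors partition the ports. A monomial is *admissible* if no block contains an address port together with another address port or a dangling port. Inadmissible monomials vanish on admissible assignments.

**Lemma 7 (Independence).** *The admissible monomials on $t$ are linearly independent as functions on admissible assignments.*

Many ports may share a target, so we represent targets by chains. If $y_1\prec\dots\prec y_n$ are the ports with target $x$, we draw a *link* $(x,y_1)$ of type "first" and links $(y_i,y_{i+1})$ of type "next". Each port is an end of at most three links. The links and kinds determine the monomial.

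**Lemma 8 (Expansion).** *One can compute a number $K$ and an MSO formula selecting, for each derivation $\delta$, a set of labellings $H$ of $\delta$ over a fixed finite alphabet, such that*

$$\chi_\delta=\sum_H\operatorname{sgn}(H)\,M_H.$$

*Here $\operatorname{sgn}(H)$ is a product of signs recorded in the labels, and $M_H$ is a monomial definable from $H$. At most $K$ links of $M_H$ cross any subderivation of $\delta$.*

### 5.3 Finite Codes

Different derivations may produce the same monomial while grouping the subtrees of $t$ differently. For their contributions to cancel, they must all describe that monomial in the same way.

**Lemma 9 (Coding).** *For each $K$ there is an injective map $(t,M)\mapsto\operatorname{code}(t,M)$, which relabels the nodes of $t$, with the following property. Suppose that $\delta$ derives $Z(t)$ and that at most $K$ links of $M$ cross each subderivation. Then the code uses letters from a fixed, computable finite alphabet, and the letter of each node is definable in $\delta$ from the links and kinds of $M$.*

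*Proof of Thm. 2.* Annotate the derivations of Lem. 6 with a labelling $H$ from Lem. 8 for which $M_H$ is admissible, and with the letters of $\operatorname{code}(t,M_H)$. By Lems. 8 and 9, the correctly annotated derivations form an MSO-definable set of trees over a finite alphabet. Every such set is recognised by a computable deterministic bottom-up tree automaton [23].

Take the product of the grammar with this automaton. Each new rule reads the code letters in its annotation, and its weight is the old weight times the signs in that annotation. A fresh start symbol sums over the accepting states. The result is a weighted lockstep grammar in which each pair $(\delta,H)$ with $M_H$ admissible gives exactly one derivation.

Since coding is injective, the value of this grammar on $\operatorname{code}(t,M)$, for admissible $M$, is

$$\sum_\delta\ \sum_{H:\,M_H=M}w(\delta)\operatorname{sgn}(H).$$

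This is the coefficient of $M$ in $F_t$. An admissible monomial whose code leaves the finite alphabet has coefficient zero, and the grammar has value zero on all other trees.

By Lems. 6 and 7, the new grammar vanishes up to height $h$ if and only if $P$ and $Q$ agree up to height $h$. Apply Thm. 3. ∎

## 6 Forward and Backward Consequence

The engine of [14] consumes a pure assertion by checking validity in OX mode and satisfiability in UX mode. For lockstep predicates, neither check is decidable.

**Theorem 10 (Undecidability).** *Both $P\models Q$ and satisfiability of $P\wedge Q$ are undecidable for closed, deterministic lockstep systems. This holds even if every predicate is strictly exact and has at most two roots, and guards only compare variables with constants.*

The proof is in App. D. Exchanging $P$ and $Q$ gives the result for backward consequence.

**Remark 11.** Unambiguity cannot be dropped from Thm. 2. The predicate having the clauses of both $P$ and $Q$ is equivalent to $Q$ exactly when $P\models Q$.

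## 7 Analysis Applications

### 7.1 Bounded Symbolic Testing

The proof of Thm. 2 computes a height $j$ such that agreement on forest states up to height $j$ implies agreement on all forest states. There are finitely many skeletons of this height, each with finitely many orderings of its ports. Bounded symbolic testing is thus a complete proof method for these equivalences. By Thm. 10, no computable height plays the same role for entailments.

### 7.2 Transferring Function Specifications

A *lockstep function* has root parameters, which it never reassigns, and scalar parameters, and it returns a tuple of scalars. Its body is loop-free and consists of:

- assignments of variables and constants, conditionals on guards, and errors carrying a scalar;
- reads and writes of the fields of the records at its roots, where access through $\mathsf{null}$ raises a fixed error;
- possibly recursive calls to lockstep functions.

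On each path, the root arguments of the calls must be distinct owning fields of the root records, read before being overwritten. Examples include in-place list reversal, tree mirroring, tests for tree equality and symmetry, and the pointwise maximum of two trees of the same shape.

**Theorem 12 (Function Equivalence).** *It is decidable whether two lockstep functions with the same parameters give the same outcome, result and final heap on every forest state whose owning references are null or address cells.*

*Proof.* On such a state, a call accesses only the initial subtrees of its roots. The calls of one invocation receive disjoint subtrees that have not yet been modified. In particular, execution terminates.

Translate each function into a predicate with the same ins. Its scalar outs hold the outcome and the result, padded with $\mathsf{null}$. For each root, a sequence out lists the final records of that root's initial subtree, in pre-order.

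There is one clause for each choice of non-null roots and each path through the body, including paths ended by an error in a callee. The clause consumes the non-null roots and makes the calls on the path. Its guard is the path condition, together with the condition that the other roots are null. It passes each remaining owning field to a one-root predicate that lists an unchanged subtree. The out for a non-null root is its final record followed by the outs for its children, and the out for a null root is empty. Conditions (L1)–(L3) hold.

By induction on height, every input in the statement has exactly one derivation, and its outs describe the execution. Indeed, two distinct paths diverge at a test on values that the preceding calls determine. Other forest states have no derivation. Both functions list the same initial cells in the same order, so equal listings mean equal final heaps. Apply Thm. 2. ∎

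If the test succeeds, every SL or ISL specification of one function whose pre-condition describes only such states is valid for the other.

## 8 Related Work

**Compositional Symbolic Execution.** Our question comes from the unified engine of Lööw et al. [14] and the equivalence rule of exact separation logic [16]. Later work develops this theory for parametric memory models [15], combinators [4] and SMT-based reasoning [22]. Our procedure is independent of the engine, and checks conversions that can be used in either mode.

**Inductive Predicates.** Iosif et al. [12] decide entailment through MSO logic on graphs of bounded treewidth, and Matheja et al. [17] give a doubly exponential procedure. Their fragment is incomparable with ours. It permits ambiguity and has no fixed owning fields, but it lacks simultaneous traversal, ordered data and sequence outs. Thm. 10 shows that no entailment procedure covers our fragment.

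**Equivalence without Inclusion.** This separation is classical for simple grammars [13, 9] and deterministic multitape automata [10]. Like Harju and Karhumäki [10], we pass from acceptance to multiplicities. They allow asynchronous heads on words over a finite alphabet. We require lockstep movement, but allow branching recursion, regrouping of subtrees, and data. Our grammars are a weighted, level-synchronous form of the tuple grammars behind Raoult's rational tree relations [19].

**Noetherian Methods.** Seidl et al. [21] and Benedikt et al. [5] use Hilbert's basis theorem to decide equivalence of transducers and zeroness of polynomial automata. Our saturation loop and our numerical encoding of sequences follow that line of work. The Noetherianity theorem is Draisma's [7]. We know of no earlier use of it for equivalence of programs or assertions.

**Data and Single-pass Programs.** Equivalence is decidable for streaming transducers on one data list [1] or one tree [2], and for weighted register automata on ordered data words [6]. Our monomials adapt the Heaviside-function bases of Varchenko and Gelfand [24], and App. B breaks ties by symbolic perturbation [8]. App. D uses Hartmanis's device of checking odd and even computation steps separately [11].

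## 9 Conclusions

For unambiguous lockstep predicates on forests, the conversion that preserves both correctness and incorrectness specifications is decidable, although each of its two halves is undecidable. Separation makes the identities arising from an equivalence multilinear, and finitely many multilinear identities always suffice for an inductive proof. The complexity of the procedure remains open, as do extensions to roots that wait and to cells with several owning references.

## References

1. R. Alur, P. Černý. Streaming transducers for algorithmic verification of single-pass list-processing programs. *POPL*, 2011.
2. R. Alur, L. D'Antoni. Streaming tree transducers. *J. ACM* 64(5), 2017.
3. T. Antonopoulos, N. Gorogiannis, C. Haase, M. Kanovich, J. Ouaknine. Foundations for decision problems in separation logic with general inductive predicates. *FoSSaCS*, 2014.
4. S.-É. Ayoun, A. Lööw, S. H. Park, O. Sjöstedt, P. Maksimović, P. Gardner. Compositional symbolic execution à la carte. arXiv:2611.31692, 2026.
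5. M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.
6. M. Bojańczyk, B. Klin, J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021.
7. J. Draisma. Topological Noetherianity of polynomial functors. *J. Amer. Math. Soc.* 32(3), 2019.
8. H. Edelsbrunner, E. P. Mücke. Simulation of simplicity. *ACM Trans. Graph.* 9(1), 1990.
9. E. P. Friedman. The inclusion problem for simple languages is undecidable. *Theor. Comput. Sci.* 1(4), 1976.
10. T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.* 78(2), 1991.
11. J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* 19, 1967.
12. R. Iosif, A. Rogalewicz, J. Šimáček. The tree width of separation logic with recursive definitions. *CADE*, 2013.
13. A. J. Korenjak, J. E. Hopcroft. Simple deterministic languages. *SWAT*, 1966.
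14. A. Lööw, D. Nantes-Sobrinho, S.-É. Ayoun, C. Cronjäger, P. Maksimović, P. Gardner. Compositional symbolic execution for correctness and incorrectness reasoning. *ECOOP*, 2024.
15. A. Lööw, S. H. Park, D. Nantes-Sobrinho, S.-É. Ayoun, O. Sjöstedt, P. Gardner. Compositional symbolic execution for the next 700 memory models. *OOPSLA*, 2025.
16. P. Maksimović, C. Cronjäger, A. Lööw, J. Sutherland, P. Gardner. Exact separation logic. *ECOOP*, 2023.
17. C. Matheja, J. Pagel, F. Zuleger. A decision procedure for guarded separation logic. *ACM Trans. Comput. Log.* 24(1), 2023.
18. A. Raad, J. Berdine, H.-H. Dang, D. Dreyer, P. O'Hearn, J. Villard. Local reasoning about the presence of bugs: incorrectness separation logic. *CAV*, 2020.
19. J.-C. Raoult. Rational tree relations. *Bull. Belg. Math. Soc.* 4(1), 1997.
20. J. C. Reynolds. Separation logic: a logic for shared mutable data structures. *LICS*, 2002.
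21. H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *J. ACM* 65(4), 2018.
22. S. Tamil Kumaran, A. Lööw, P. Gardner. An end-to-end theory for compositional symbolic execution: from expressive specifications to SMT. arXiv:2611.28916, 2026.
23. J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2(1), 1968.
24. A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21(4), 1987.

## A Out-parameters: Correctness

*Proof of Lem. 6.*

**Sequences as Numbers.** Let $\#$ be a new constant, allowed only as a separator and as a value of the probe. The *output* of $P$ or $Q$ is the concatenation of all its outs, each followed by $\#$, with a further final $\#$. Define a homomorphism from sequences to matrices by

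$$\mu_c(v)=\begin{pmatrix}2&[v=c]\\0&1\end{pmatrix},\qquad\text{so that}\qquad\mu_c(v_0\cdots v_n)_{12}=\sum_i2^i[v_i=c].$$

As $c$ varies, these numbers determine the output, and the number for $c=\#$ is nonzero. By unambiguity, a predicate has at most one output on a state. Give it the value $\mu_c(\text{output})_{12}$ if it has one, and 0 otherwise. Then $P$ and $Q$ agree on a state exactly when their values coincide for all $c$.

**The Grammar.** Pass $c$ to every call as an extra in. Add two start clauses that read the top node and form the outputs of $P$ and $Q$.

A *type* of a clause specifies which scalar variables equal which constants, and a total preorder on the remaining, numeric variables. Keep the types that satisfy the guard and the scalar equations, and that make the consumed roots numeric.

A nonterminal consists of a predicate, the status of each scalar parameter (a particular constant, or numeric), and a matrix position in $\{1,2\}^2$ for each sequence out. It represents the product of the selected entries of the matrices of those outs.

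Fix a clause, a type and positions for the head. The type determines $\mu_c(s)$ for every scalar $s$. Expand the product of the selected entries of $\mu_c(\vec E)$. By (L3), it is an integer combination of products containing at most one entry for each sequence out of each call. For an unused out, insert its $(2,2)$ entry, which is 1.

Create a rule for each product, weighted by its coefficient, with the statuses prescribed by the type. The rule reads the cell symbol prescribed by the type at each consumed root, and $\bot$ at each other root. Children not passed to a call go to a nonterminal that accepts only $\bot$, with weight 1. The start rules select position $(1,2)$, with an extra sign $-1$ for $Q$.

**The Constraints.** In a derivation, trace a numeric variable from an in-parameter to the caller's argument, and from an out of a call to the term that the callee returns. By (L2), each step goes backwards in left-to-right evaluation order. The trace therefore ends at a unique port, and it is definable as a transitive closure.

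Translate the type at each application into constraints between these ports, writing an equality as two weak inequalities. Locate the resulting edges at that application.

A trace can enter or leave a subderivation only through a scalar parameter of its head. Let $S$ be the set of ports to which these parameters trace, and let $\rho$ be the largest number of scalar parameters, counting roots and the probe. This proves (2).

**Correctness.** In a forest state, a cell can be consumed only through its unique owning reference. By (L1), each reference is followed at most once. A predicate derivation therefore covers the heap exactly when it follows every reference to a cell and no other. This is what the grammar rules enforce on $t$.

For admissible $d$, each predicate derivation determines one choice of types whose constraints hold. Conversely, each choice of clauses and types on $t$ whose constraints hold gives a predicate derivation. By induction, summing the weights over the matrix positions gives the selected product of entries. Hence $F_t(d)$ is the value of $P$ minus the value of $Q$, which proves (1). ∎

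## B Ordered Data: Correctness

### B.1 Independence

*Proof of Lem. 7.* Monomials and admissibility depend only on the ordering of the values, so we may use rational assignments. Suppose that a nontrivial combination of admissible monomials vanishes on admissible assignments.

Choose a partition $\Pi$ that is finest among those of the monomials with nonzero coefficient. Restrict to assignments whose equalities are exactly $\Pi$. These are admissible. A monomial vanishes on them unless its partition refines $\Pi$, so only those with partition $\Pi$ remain.

The remaining monomials have the same equality factors, each targeting the least port of its block. They differ only at these least ports, which have distinct values. There each factor is $1$ or $[d_y>d_x]$, with $x$ an earlier least port.

Let $y$ be the last least port. For fixed distinct values of the earlier ones, the functions $1$ and $[d_y>d_x]$ of $d_y$ are linearly independent, because their jumps are at different points. The coefficient of each must therefore vanish as a function of the earlier ports. By induction all the original coefficients with partition $\Pi$ are zero, a contradiction. ∎

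### B.2 Expansion

*Proof of Lem. 8.*

**Perturbation.** Number the constraint edges $1,2,\dots$ in a definable order, using the pre-order of $\delta$. Write edge $e$ as $d_u<d_v+\eta_e$, where $\eta_e=-4^{-e}$ if it is strict and $\eta_e=4^{-e}$ otherwise. This does not change its meaning on integers. A nonempty signed sum of distinct $\eta_e$ has absolute value strictly between 0 and 1, and has the sign of its lowest-numbered term.

**Elimination.** We process the ports in decreasing order, expanding $\chi_\delta$ into a sum. Each term carries a forest of *chosen* edges, whose components we call *classes*. Initially no edge is chosen. Just before port $y$ is processed, the following invariant holds.

- Each class contains at most one port $\preceq y$. It is *live* if it contains one.
- In the outstanding constraints, each $d_u$ has been replaced by $d_x$ plus an offset, where $x$ is the least port of the class of $u$. The offsets are obtained by reading the chosen edges as equalities.
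- The outstanding constraints are the unchosen edges that lie within one class or join two live classes.

An edge $e$ between the class of $y$ and another live class is a lower bound $d_y>a_e$ or an upper bound $d_y<a_e$. Here $a_e=d_x+\theta_e$, where $x\prec y$ is the least port of the other class, and $\theta_e$ is a signed sum of perturbations along the path from $x$ to $y$ through $e$.

The numbers $a_e$ and $d_y$ are pairwise distinct on integer assignments. Indeed, after common path segments cancel, each difference is an integer plus a nonempty signed sum of distinct perturbations.

Let $B$ be the product of the indicators of these bounds, and $B_e$ the same product with $e$ omitted. A step function is its value at $-\infty$ plus its jumps, so

$$B(d_y)=[\text{there is no lower bound}]+\sum_e\pm\,[d_y>a_e]\,B_e(a_e),\tag{2}$$

with $+$ for lower bounds and $-$ for upper bounds.

In the first term, $y$ receives the factor 1, its bounds disappear, and its class ceases to be live. In the term for $e$, we say that $y$ *chooses* $e$ and *points to* $x$. The two classes merge, and $y$ receives the factor

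$$[d_y>d_x+\theta_e]=[d_y>d_x]+[\theta_e<0]\,[d_y=d_x].\tag{3}$$

Both cases preser the invariant. At the end, the outstanding constraints all lie within classes, and so are constants.

A *history* consists of the choices made in (2) and (3) for a term whose remaining constants all equal 1. Its sign is the product of the signs in (2). To obtain its monomial, follow equality factors from each port $x$ until reaching a port $x^*$ whose factor is not an equality. Replace each pointer to $x$ by one to $x^*$. This does not change the product of the factors. Thus $\chi_\delta$ is the signed sum of the monomials of its histories.

**Crossing Bounds.** Fix a history, a subderivation, and its set $S$ from Lem. 6. A class disjoint from $S$ lies on one side, together with all its incident edges. Along $\prec$, the side changes at most $2k$ times.

Call a step in which $y$ points to $x$ a *switch* if the class of $y$ meets $S$ and $(y,x)$ crosses. For each $s\in S$, the least port of its class only decreases, so it changes side at most $2k$ times. There are therefore at most $2k\rho$ switches.

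*(a) At most $(2k+1)\rho$ pairs $(y,e)$, with $y$ choosing $e$, cross.* For such a pair, the class of $y$ meets $S$. If the other class also meets $S$, two classes meeting $S$ merge, which happens at most $\rho$ times. Otherwise the other class lies on the side of $e$, and the step is a switch.

*(b) Crossing pointers point to at most $(4k+1)\rho$ distinct ports.* Switches account for at most $2k\rho$ such ports. For any other crossing pointer from $y$ to $x$, the chosen edge is on the side of $y$, so the class of $x$ contains some $s\in S$.

Let $J$ be the maximal one-sided interval of ports containing $y$. The port $x$ precedes $J$, so it remains least in its class throughout the processing of $J$. Since classes only grow, $s$ and $J$ determine $x$. There are at most $(2k+1)\rho$ pairs $(s,J)$.

*(c) At most $K=2k(4k+1)\rho$ links cross.* Suppose that the chain of links starting at $x^*$ meets both sides. Some member lies on the side opposite to $x^*$, so its path of pointers to $x^*$ contains a crossing pointer. The port to which that pointer points determines $x^*$. By (b), there are at most $(4k+1)\rho$ such chains. Each is increasing, so it crosses at most $2k$ times.

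**Definability.** For each pair $(y,e)$ with $y$ choosing $e$, take the path in $\delta$ between their locations. By (a), and because applications have boundedly many ports and children, boundedly many of these paths meet any node.

Colour the paths greedily in increasing depth of their top nodes, giving different colours to paths that meet. An earlier path meeting the current one contains the current one's top node, so a bounded number of colours suffices. At each node, record for each colour the incident tree edges used, and the local ports or constraint edges at which the path ends. The choice relation is definable from these labels.

Require the labelling to be lexicographically least, in pre-order, among those defining the same relation. This is an MSO condition, and it leaves exactly one labelling for each choice relation. Also record the kind and sign of each port.

It remains to check in MSO that a labelling describes a history. The classes at time $y$ are the components under the edges chosen by ports $\succ y$, and a class is live if it contains a port $\preceq y$. We require that:

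- a chosen edge joins the class of $y$ to another live class, with the sign and kind allowed by (2) and (3);
- if $y$ chooses nothing, it has no lower bound, its sign is $+$ and its factor is 1;
- every unchosen edge within a final class is satisfied by the offsets.

Each numerical test asks for the sign of a signed sum of perturbations along a path or cycle. This is the sign of its lowest-numbered term, so the test is definable. Finally, $x\mapsto x^*$ is definable by transitive closure, and the links are definable from it and $\prec$. ∎

## C Finite Codes: Correctness

*Proof of Lem. 9.*

**The Code.** Call two nodes of $t$ at the same depth *tied* if they are equal, or if more than $K$ links join their subtrees. This depends only on $(t,M)$. Parents of tied nodes are tied.

For a link $(u,v)$, take the deepest tied pair $(a,a')$ such that $u$ lies in the subtree of $a$ and $v$ in that of $a'$. Such a pair exists, since the top node is tied to itself. The downward paths from $a$ to $u$ and from $a'$ to $v$ are the two *strands* of the link.

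Number the nodes tied to a given node in pre-order. Number the strands meeting a node lexicographically, by the ends of their link, its type, and which end the strand leads to. The letter of a node $a$ records:

1. its skeleton symbol and the kinds of its ports;
2. for each child of $a$, the nodes tied to that child, each described as "child $i$ of the $j$th node tied to $a$";
3. for each strand meeting $a$, its link type and which end it leads to, together with either the port of $a$ where it stops, or the child to which it continues and its number there;
4. for each strand starting at $a$, the number of the tied node at which its partner strand starts, and the partner's number there.

Item 2 recovers the tied relation level by level. Items 3 and 4 then recover the links, and item 1 recovers $t$ and the kinds. Hence coding is injective.

**Boundedness.** Let $\delta$ be as in the lemma. A node at depth $i$ is read by an application at depth $i$. If two nodes at the same depth are read by different applications, every link between their subtrees crosses the subderivation of either one. Tied nodes are therefore read by the same application. In particular, each node is tied to at most $k$ nodes.

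Now fix a node $a$, read by an application $\alpha$. Consider a strand meeting $a$ and leading to $u$, and let $v$ be the other end of its link. There are three cases.

- The port $v$ lies outside the subderivation of $\alpha$. There are at most $K$ such links.
- One of $u,v$ is a port of a node read by $\alpha$. There are boundedly many such ports, each with at most three links.
- The ports $u$ and $v$ lie in the subtrees of children $b$ and $b'$ of nodes read by $\alpha$. These children are deeper than the start of the strand, so they are not tied. They are thus distinct, and at most $K$ links join their subtrees. There are boundedly many pairs $(b,b')$.

So boundedly many strands meet $a$, and the letters come from a computable finite alphabet.

**Definability.** In $\delta$, two nodes are tied exactly when the same application reads them and they are equal or more than $K$ links join their subtrees. This is an MSO condition. The strands, the bounded numberings and items 1–4 are definable from it, the links and the ancestor relation of $t$. ∎

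## D Undecidability

*Proof of Thm. 10.* Take a deterministic Turing machine that repeats its configuration once it has halted. Encode configurations as words, padded with blanks. Finite automata recognise the initial configurations on empty input and the halting configurations. A finite automaton reading pairs of letters recognises the one-step relation $R$ on words of equal length. The machine halts if and only if there is an $R$-sequence $w_1,\dots,w_n$, with $n\geq2$ even, from an initial to a halting configuration.

Use records with owning fields $l,r$ and a constant label. A *table* is a null-terminated list $s_1,\dots,s_n$, with $n\geq2$ even, linked by $r$. The $l$-field of $s_i$ points to a nonempty null-terminated *row* spelling a word $w_i$. Rows are linked by $r$ and have null $l$-fields.

A deterministic predicate $\mathsf{pairs}(x;\beta)$ checks $R$ on successive disjoint pairs of rows. At $\mathsf{null}$ it returns true. At $s_i$, it consumes $s_i$ and passes both owning fields to one two-root call. That call consumes $s_{i+1}$ and the first cell of row $i$, and returns the conjunction of two further calls:

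- $\mathsf{pairs}$ on the $r$-field of $s_{i+1}$;
- a two-root predicate on the rest of row $i$ and on row $i+1$, which runs the automaton for $R$.

The second call stays one cell ahead in row $i$, and carries the pending letter and the automaton state as scalar ins. It consumes both rows completely, even if the check fails. If $s_i$ is the last cell of the list, its row is consumed alone and the result is true.

Let $P$ run $\mathsf{pairs}$ from $s_1$ and require the result true. Using finitely many extra flags, it also requires that $n\geq2$ is even, that $w_1$ is initial and that $w_n$ is halting. The last row is recognised by the null $r$-field of $s_n$.

For a Boolean $\beta$, let $Q_\beta$ consume $s_1$ and its row, run $\mathsf{pairs}$ from $s_2$, and require the result $\beta$. Every table satisfies exactly one of $Q_{\mathsf{true}}$ and $Q_{\mathsf{false}}$. Since $P$ checks the odd steps and $Q_{\mathsf{true}}$ checks the even ones,

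$$\text{the machine halts}\iff P\wedge Q_{\mathsf{true}}\text{ is satisfiable}\iff P\not\models Q_{\mathsf{false}}.$$

The system is closed and deterministic, uses at most two roots, and only compares variables with constants.

Finally, give every predicate one sequence out for each root, listing all fields of that root's subtree in pre-order. The roots and these listings determine the heap, so every predicate becomes strictly exact. The predicates $P$ and $Q_\beta$ return the same listing on any common model, so the displayed equivalences still hold. ∎
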